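# Network Epidemic Control via Local Feedback: Matching the Spectral Optimum on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods suppress a networked epidemic by choosing the cheapest isolation rates that keep the dominant eigenvalue below $-\alpha$. This appears to require network data, coordination and a transmission forecast. We show that all three can be dispensed with in the networked SIQR model with quadratic effort. We assume that contacts are reciprocal, that maximal isolation suffices for suppression, that the relative infectiousness of the two stages is constant, and that the parameters satisfy an explicit inequality, which holds for a published Massachusetts calibration. We construct a continuous-time law in which each region uses only its own current state and the time. Under arbitrary variation of the network, infections decay at rate $\alpha$ with a time-uniform constant. The cost exceeds that of any spectrally constrained schedule, even one that knows the future, by at most a horizon-independent constant, plus a term that appears only when that schedule counts on having fewer susceptibles. On a constant connected network, the rates converge to the exact centralized optimum. For a chain of $L$ stages in which only the last transmits, with effort $q^m$ and $m>1$, the decay and cost guarantees are attainable in general if and only if $m\ge L$.

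## I. INTRODUCTION

A standard way to allocate epidemic interventions is to minimize their cost subject to a bound on the dominant eigenvalue of the infection dynamics [2]–[4]. Talaei, Olshevsky, White and Paschalidis [1] carry this idea over to time-varying transmission. They impose the bound at every instant of an infinite-horizon problem and approximate that problem by Model Predictive Control (MPC). Their controller uses the whole network and a forecast, and solves a non-convex program at each step. Its closed-loop decay constant may grow exponentially with elapsed time. Global optimality and distributed implementation are left open.

Several lines of work reduce the need for a coordinator. Distributed optimization solves the static program by exchanging messages [5]. Local surrogates replace the eigenvalue by node-level quantities, which changes the optimization problem [6], [7]. Decentralized feedback mitigates [8] or eliminates [9] SIS epidemics, but comes with no comparison to the optimal cost. Online control gives sublinear regret against classes of time-invariant policies [10]. To our knowledge, no earlier controller matches the time-varying spectral optimum of a multi-stage model without network data or communication.

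It is not even evident that a suppressing controller *can* match this optimum. With several infection stages, a schedule may satisfy the eigenvalue bound at all times and still miss the decay rate (Remark 1), so its cost may be unrealistically low.

**Contributions.** Consider the model of [1] with reciprocal contacts, a constant ratio $\beta^{\rm a}/\beta^{\rm s}$, sufficient maximal isolation, and the parameter inequality of Ass. 3. We construct a local, continuously updated law and prove the following.

**(i)** It gives decay at rate $\alpha$, uniformly in time (Theorem 1). Its regret against *every* spectrally constrained schedule is bounded independently of the horizon, apart from a term measuring that schedule's extra depletion of susceptibles (Theorem 2). The network may change arbitrarily fast.

**(ii)** On a constant connected network it converges to the minimizer of the centralized spectral program (Theorem 3).

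**(iii)** For $L$-stage chains with last-stage transmission and effort $q^m$, $m>1$, the guarantees in (i) hold without any parameter inequality if $m\ge L$. If $m<L$, there are instances on which every suppressing controller costs arbitrarily many times the spectral optimum (Theorem 4). Two stages with quadratic effort is the borderline case.

Some ingredients are classical. Symmetric one-stage models have a common quadratic Lyapunov function [11]. Optimal potentials in self-adjoint eigenvalue problems are pointwise functions of the ground state [12]. We use dissipation inequalities in the sense of Willems [13], with storage functions related to the separable Lyapunov functions of monotone systems [14]. The new step is a single storage function for a non-symmetric multi-stage region that works against all competing controls at once.

**Organization.** Sec. II gives the model and the law. Sec. III proves (i) and (ii), and Sec. IV proves (iii). Sec. V checks the assumptions for the parameters of [1]. Sec. VI concludes.

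## II. PROBLEM FORMULATION AND CONTROLLER DESIGN

### A. Networked SIQR Dynamics

Region $i\in\{1,\dots,n\}$ has population $N_i$ and weight $w_i=N_i/\sum_jN_j$. Its susceptible, asymptomatic, symptomatic and isolated proportions obey

$$
\begin{aligned}
\dot s_i&=-s_i\Lambda_i,\qquad \Lambda_i=\sum_jK_{ij}(t)\,(\theta x_j^{\rm a}+x_j^{\rm s}),\\
\dot x_i^{\rm a}&=s_i\Lambda_i-(\epsilon+r^{\rm a}+q_i^{\rm a})x_i^{\rm a},\\
\dot x_i^{\rm s}&=\epsilon x_i^{\rm a}-(r^{\rm s}+q_i^{\rm s})x_i^{\rm s},\\
\dot k_i&=q_i^{\rm a}x_i^{\rm a}+q_i^{\rm s}x_i^{\rm s}-r^{\rm q}k_i .
\end{aligned}\tag{1}
$$

This is the model of [1] with $K=\beta^{\rm s}A$ and constant $\theta=\beta^{\rm a}/\beta^{\rm s}\ge0$. Both $\beta^{\rm s}$ and the flow matrix $A$ may depend on time.

**Notation & Parameters.** The rates $\epsilon,r^{\rm a},r^{\rm s},r^{\rm q}$ are positive, $0<s_i(0)\le1$, and $q_i=(q_i^{\rm a},q_i^{\rm s})\in[0,B]^2$. The infected state $y=(x^{\rm a},x^{\rm s})$ satisfies $\dot y=M(s,q\mid K)y$, where $M$ is the Metzler matrix read off from (1). We write $\lambda_{\max}$ for the spectral abscissa.

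Fix a target rate $0<\alpha<\min\{\epsilon+r^{\rm a},r^{\rm s}\}$. For $q\in[0,B]^2$ put

$$
\delta_a=\epsilon+r^{\rm a}-\alpha,\quad \delta_s=r^{\rm s}-\alpha,\quad d_a=\delta_a+q^{\rm a},\quad d_s=\delta_s+q^{\rm s},
$$

$$
g(q)=\frac{\theta+\epsilon/d_s}{d_a},\qquad c(q)=\frac\rho2\big((q^{\rm a})^2+(q^{\rm s})^2\big),\quad \rho>0 .
$$

**Assumption 1 (Reciprocity).** $K(t)\ge0$ is measurable and $w_iK_{ij}(t)=w_jK_{ji}(t)$.

The mobility matrices of [1], [2] are $a_{ij}=N_j\sum_l\tau_{il}\tau_{jl}/\sum_kN_k\tau_{kl}$. They are reciprocal for all travel rates $\tau$, including asymmetric and time-varying ones.

**Assumption 2 (Sufficient maximal isolation).** There is a vector $u\ge\mathbf 1$ with $M(s(0),B\mathbf 1\mid K(t))\,u\le-\alpha u$ for all $t$.

In the setting of [1], this holds whenever the initial state lies in their terminal set: take $u$ to be the Perron vector at $\beta_{\max}$. The assumption implies that $K$ is bounded. The controller does not need to know $u$.

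### B. Spectral Condition and Benchmark

As in [1], the cost of applying $q(\cdot)$ to (1) up to time $T$ is

$$
J_T(q)=\int_0^T\Big(\sum_iw_ik_i+F(q)\Big)dt,\qquad F(q)=\sum_iw_ic(q_i).
$$

A *certified schedule* is a measurable pair $(q^*,s^*)$ with $q^*(t)\in[0,B]^{2n}$, $s^*(t)>0$ and

$$
\lambda_{\max}\big(M(s^*(t),q^*(t)\mid K(t))\big)\le-\alpha\quad\text{for almost all }t.\tag{2}
$$

It may be chosen with knowledge of the entire future. When $s^*$ is the susceptible trajectory produced by $q^*$, these schedules form the feasible set of the infinite-horizon problem of [1], which contains every feasible closed loop of their MPC. When $s^*$ is an upper envelope, they correspond to the robust formulation of [1].

**Remark 1 (Certified schedules can miss the rate).** Take $n=1$ and $\theta=0$, and linearize at $s=1$. Alternate equally between $q=(0,0)$ and $q=(B,B)$, with $K=d_ad_s/\epsilon$ in each mode. Both modes satisfy (2). The average of the two matrices $M+\alpha I$ has determinant $-B^2/4$, hence a positive eigenvalue. Fast alternation therefore fails to decay at rate $\alpha$.

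The cost comparison uses (2) only through the following inequality.

**Lemma 1.** Under Ass. 1, if $s>0$ and $\lambda_{\max}(M(s,q\mid K))\le-\alpha$, then for all $f,\tilde f\in\mathbb R^n$,

$$
\sum_{i,j}w_if_iK_{ij}\tilde f_j\le\sum_iw_i\frac{f_i^2+\tilde f_i^2}{2s_ig(q_i)}.\tag{3}
$$

*Proof.* Let $G=\operatorname{diag}(s_ig(q_i))$ and suppose that $GK$ has spectral radius above 1. As $\alpha$ is lowered to $-\infty$ in the definition of $g$, the matrix $G$ tends continuously to 0. So at some $\alpha'<\alpha$ the spectral radius equals 1, with an eigenvector $\phi\ge0$.

With $d_a,d_s$ evaluated at $\alpha'$, set $x_i^{\rm a}=s_i(K\phi)_i/d_{a,i}$ and $x_i^{\rm s}=\epsilon x_i^{\rm a}/d_{s,i}$. Then $\theta x^{\rm a}+x^{\rm s}=\phi$ and $My=-\alpha'y$, a contradiction.

Hence $G^{1/2}KG^{1/2}$ has spectral radius at most 1. It is self-adjoint for the $w$-weighted inner product, so its norm is at most 1. Applying this to $G^{-1/2}f$ and $G^{-1/2}\tilde f$ gives (3). ∎

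### C. Local Law: Design and Verification

The design uses a two-variable problem that contains no network data. For $\ell\ge0$ let

$$
\Phi(\ell)=\min_{q\in[0,B]^2}\big\{c(q)+\ell^2g(q)\big\}.\tag{4}
$$

Since $g$ is convex, the minimizer $Q(\ell)=(Q^{\rm a}(\ell),Q^{\rm s}(\ell))$ is unique. With $d_a,d_s$ evaluated at $Q(\ell)$, define the *response curve*

$$
\hat a=\frac{\ell}{d_a},\quad \hat b=\frac{\epsilon\hat a}{d_s},\quad \hat z=\theta\hat a+\hat b=\ell\,g(Q),\quad \hat v=\frac{\ell}{d_s},\quad \hat\zeta=\hat b+\gamma\hat a,\tag{5}
$$

where the constant $\gamma$ is fixed in Ass. 3 below.

Here $\ell$ plays the role of local incidence, and $\hat a,\hat b$ are the resulting steady prevalences. Incidence appears squared in (4) because, under reciprocity, a region's exposure also measures the harm that each of its cases does to the network.

**Assumption 3 (Parameters).** Let

$$
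\omega_0=\frac{\epsilon}{\epsilon+\theta(\delta_s+B)},\qquad \kappa=\frac{(2-\omega_0)B}{\delta_a+B},\qquad R=\max\Big\{\frac{\delta_a}{\delta_s},\,\omega_0^{-1/2}\Big\}.
$$

Either $\kappa\le1$, in which case we set $\gamma=0$, or $\kappa>1$ and $\gamma$ can be chosen so that

$$
\frac{\epsilon(\kappa-1)^2}{4\delta_s(\kappa+2)}<\gamma\le\min\Big\{\frac{\epsilon}{\delta_a+3B},\ \frac{\theta}{1+3R}\Big\}.\tag{6}
$$

This assumption does not involve the network. It always holds if $\theta=0$ or $B\le\delta_a$, and it holds for the parameters of [1] (Sec. V).

**Lemma 2 (Ordered response).** Under Ass. 3:

(a) $Q$ is Lipschitz and equals $(B,B)$ for all $\ell\ge\bar\ell$, for some finite $\bar\ell$.

(b) $\hat a,\hat\zeta,\hat z$ are increasing bi-Lipschitz bijections of $[0,\infty)$.

(c) $\hat v$, $\hat z-\gamma\hat v$ and $\epsilon\hat a-\gamma\ell$ are nondecreasing.

*Proof.* The objective in (4) is smooth and $\rho$-strongly convex, so $Q$ is locally Lipschitz. The optimality conditions are

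$$
Q^{\rm a}=\min\{B,\hat a\hat z/\rho\},\qquad Q^{\rm s}=\min\{B,\hat b\hat v/\rho\}.\tag{7}
$$

Both products are at least a positive constant times $\ell^2$. This proves (a), and shows that all functions in (5) are Lipschitz.

*Elasticities.* At a point $\ell>0$ where $Q$ is differentiable, put

$$
X=\ell d_a'/d_a,\qquad Y=\ell d_s'/d_s,\qquad \omega=\epsilon/(\epsilon+\theta d_s)\in[\omega_0,1].
$$

Let $p_a=Q^{\rm a}/d_a$ if $Q^{\rm a}<B$ and $p_a=0$ otherwise. Define $p_s$ likewise. Differentiating (7) gives

$$
X=p_a(2-2X-\omega Y),\qquad Y=p_s(2-X-2Y).
$$

With $\Delta=(1+2p_a)(1+2p_s)-\omega p_ap_s$, the solution satisfies

$$
1-X=\frac{1+2p_s+\omega p_ap_s}{\Delta},\quad Y=\frac{2p_s(1+p_a)}{\Delta},\quad 1-X-Y=\frac{1-(2-\omega)p_ap_s}{\Delta}.
$$

In particular $0\le Y<1$ and $1-X\ge1/(1+2p_a)$. Since $\hat a'=(1-X)/d_a$ and $\hat v'=(1-Y)/d_s$,

$$
\hat a'\ge\max\Big\{\frac1{\delta_a+3B},\frac1{3d_a}\Big\},\qquad 0<\hat v'\le\frac1{d_s}.\tag{8}
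$$

This proves the claims about $\hat a$, $\hat v$ and $\epsilon\hat a-\gamma\ell$.

*The functions $\hat\zeta$ and $\hat z$.* We have

$$
\frac{\hat b'}{\hat a'}=\frac{\epsilon}{d_s}\cdot\frac{1-(2-\omega)p_ap_s}{1+2p_s+\omega p_ap_s},\qquad (2-\omega)p_a\le\kappa,\qquad p_s\le\frac{B}{\delta_s+B}<1 .
$$

If $\kappa\le1$, this ratio is bounded below by a positive constant. If $\kappa>1$, it can be negative only when $p_s>1/\kappa$. In that case $1/d_s=(1-p_s)/\delta_s$, and

$$
-\frac{\hat b'}{\hat a'}\le\frac{\epsilon}{\delta_s}\cdot\frac{(1-p_s)(\kappa p_s-1)}{1+2/\kappa}\le\frac{\epsilon(\kappa-1)^2}{4\delta_s(\kappa+2)}<\gamma .
$$

In both cases $\hat\zeta'$ is bounded below by a positive constant. So is $\hat z'$, because $\hat z=(\theta-\gamma)\hat a+\hat\zeta$ and $\gamma\le\theta$.

*The function $\hat z-\gamma\hat v$.* We claim that $d_a/d_s\le R$. The ratio $d_a/d_s$ lies between $\delta_a/\delta_s$ and $Q^{\rm a}/Q^{\rm s}$. If it exceeded $R$, then $Q^{\rm a}/Q^{\rm s}>d_a/d_s>1$, so $Q^{\rm s}<B$. By (7),

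$$
\frac{d_a}{d_s}<\frac{Q^{\rm a}}{Q^{\rm s}}\le\frac{\hat a\hat z}{\hat b\hat v}=\frac{d_s}{\omega d_a}.
$$

This gives $(d_a/d_s)^2<1/\omega\le R^2$, a contradiction. Using (8) and $\theta-\gamma\ge3R\gamma$, we conclude that

$$
\hat z'\ge\frac{\theta-\gamma}{3Rd_s}\ge\frac{\gamma}{d_s}\ge\gamma\hat v'.\qquad∎
$$

**The Control Law.** The regions agree once on a scale $\sigma>0$. Region $i$ forms its normalized prevalences

$$
a_i=\frac{e^{\alpha t}x_i^{\rm a}}{\sigma\sqrt{s_i}},\qquad b_i=\frac{e^{\alpha t}x_i^{\rm s}}{\sigma\sqrt{s_i}},
$$

and applies

$$
\boxed{\,q_i^{\rm a}=Q^{\rm a}\big(\hat a^{-1}(a_i)\big),\qquad q_i^{\rm s}=Q^{\rm s}\big(\hat\zeta^{-1}(b_i+\gamma a_i)\big).\,}\tag{9}
$$

The law consists of two fixed scalar functions, which are Lipschitz by Lemma 2. The state of (1) stays bounded and $s$ stays positive, so the closed loop has a unique solution for all time.

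## III. THEORETICAL GUARANTEES

Decay follows from saturation of (9) and does not use reciprocity. The cost bound follows by summing a one-region dissipation inequality and applying Lemma 1. Convergence then follows from a matching lower bound.

### A. Closed-Loop Stability

**Theorem 1 (Time-uniform decay).** Let $K(t)\ge0$ be measurable, let Ass. 2 and 3 hold, and put $\bar a=\max\{\hat a(\bar\ell),\hat\zeta(\bar\ell)\}$. Under (9),

$$
y(t)\le\max\{\|y(0)\|_\infty,\ \sigma\bar a\}\;e^{-\alpha t}\,u\qquad\text{for all }t\ge0.\tag{10}
$$

*Proof.* Let $\bar y$ be the maximum in (10). Put $\tilde y=e^{\alpha t}y$, $\xi=(\tilde y-\bar yu)_+$ and $\bar M=M(s(0),B\mathbf 1\mid K(t))+\alpha I$.

If $\xi_j>0$, then $\tilde y_j>\sigma\bar a$. Since $s\le\mathbf 1$, the control acting on coordinate $j$ then equals $B$. Using in turn $s(t)\le s(0)$, $\bar Mu\le0$ and the Metzler property,

$$
\dot\xi_j\le(\bar M\tilde y)_j\le\big(\bar M(\tilde y-\bar yu)\big)_j\le(\bar M\xi)_j .
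$$

On the set where $\xi_j=0$, we have $\dot\xi_j=0$ almost everywhere. Since $\bar M$ is bounded and $\xi(0)=0$, Grönwall's inequality gives $\xi\equiv0$. ∎

### B. A Dissipation Inequality for One Region

For $a,b\ge0$ define

$$
S(a,b)=\int_0^a(\hat z-\gamma\hat v)\big(\hat a^{-1}(p)\big)\,dp+\int_0^{b+\gamma a}\hat v\big(\hat\zeta^{-1}(p)\big)\,dp .
$$

By Lemma 2, $S$ is nonnegative, continuously differentiable, and at most a constant times $a^2+b^2$. Write $S_a,S_b$ for its partial derivatives.

**Lemma 3 (Dissipation).** Let Ass. 3 hold. Given $a,b\ge0$, let $q$ be the control (9), evaluate $d_a,d_s$ at $q$, and put $z=\theta a+b$. Then for **every** $q^*\in[0,B]^2$,

$$
\frac{S_a^2+z^2}{2g(q^*)}-d_aa\,S_a+(\epsilon a-d_sb)\,S_b\le c(q^*)-c(q).\tag{11}
$$

*Proof.* *Step 1: eliminating $q^*$.* For $p\ge0$ let $\Psi(p)=\max_{\ell\ge0}\{2p\ell-\Phi(\ell)\}$. The envelope theorem gives $\Phi'=2\hat z$, which is increasing, so the maximizer is $\hat z^{-1}(p)$. Since $\Phi=c(Q)+\ell\hat z$,

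$$
\Psi'=2\hat z^{-1},\qquad \Psi(\hat z(\ell))=\ell\hat z(\ell)-c(Q(\ell)).\tag{12}
$$

Taking $\ell=p/g(q^*)$ and using $\Phi(\ell)\le c(q^*)+\ell^2g(q^*)$ gives

$$
p^2/g(q^*)-c(q^*)\le\Psi(p).\tag{13}
$$

It therefore suffices to prove that

$$
H:=\tfrac12\Psi(S_a)+\tfrac12\Psi(z)-d_aaS_a+(\epsilon a-d_sb)S_b+c(q)\le0 .
$$

*Step 2: curve coordinates.* Let $\ell_1=\hat a^{-1}(a)$ and $\ell_2=\hat\zeta^{-1}(b+\gamma a)$. A subscript 1 or 2 denotes evaluation at $\ell_1$ or $\ell_2$. Then

$$
S_a=(\hat z_1-\gamma\hat v_1)+\gamma\hat v_2,\quad S_b=\hat v_2,\quad b=\hat\zeta_2-\gamma\hat a_1,\quad z=(\theta-\gamma)\hat a_1+\hat\zeta_2 .\tag{14}
$$

Moreover $d_aa=\ell_1$ and $d_sS_b=\ell_2$, so

$$
H=\tfrac12\Psi(S_a)+\tfrac12\Psi(z)-\ell_1S_a+\epsilon\hat a_1\hat v_2-\ell_2b+\tfrac\rho2(Q_1^{\rm a})^2+\tfrac\rho2(Q_2^{\rm s})^2 .
$$

Through (14), this is a locally Lipschitz function of $(\ell_1,\ell_2)\in[0,\infty)^2$. When $\ell_1=\ell_2=\ell$, we have $S_a=z=\hat z$ and $\epsilon\hat a\hat v=\ell\hat b$. Thus $H=0$ on the diagonal, by (12).

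*Step 3: the diagonal is a maximum.* By (7) and the identity $d_s\hat v=\ell$, almost everywhere along the curve

$$
\rho\,Q^{\rm s}(Q^{\rm s})'=\hat b\,\hat v\,d_s'=\hat b\,(1-d_s\hat v')=\hat b-\epsilon\hat a\hat v'.
$$

Using this and (12), for fixed $\ell_1$ and almost every $\ell_2$,

$$
\frac{\partial H}{\partial\ell_2}=\gamma\hat v_2'\big(\hat z^{-1}(S_a)-\ell_1\big)+\hat\zeta_2'\big(\hat z^{-1}(z)-\ell_2\big)+(\epsilon\hat v_2'+\gamma)(\hat a_1-\hat a_2).
$$

Suppose that $\ell_2\ge\ell_1$. By (14) and Lemma 2, $S_a\le\hat z_2$ and $z\le\hat z_2$. Hence

$$
\frac{\partial H}{\partial\ell_2}\le\hat v_2'\big[\gamma(\ell_2-\ell_1)-\epsilon(\hat a_2-\hat a_1)\big]\le0,
$$

where the last step uses that $\epsilon\hat a-\gamma\ell$ is nondecreasing. If $\ell_2\le\ell_1$, each of these inequalities is reversed. Therefore $H(\ell_1,\ell_2)\le H(\ell_1,\ell_1)=0$. ∎

### C. Comparison with Every Certified Schedule

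**Theorem 2 (Cost guarantee).** Let Ass. 1–3 hold and let $\|y(0)\|_\infty\le\sigma\le1$. Let $q$ and $s$ be the control and the susceptible trajectory under (9). For every certified schedule $(q^*,s^*)$ and every $T>0$,

$$
J_T(q)\le J_T(q^*)+C\Big(\frac{\|y(0)\|_\infty^2}{\sigma^2}+\sigma+E_T\Big),\qquad E_T=\int_0^T\sum_iw_i\Big(\frac{s_i}{s_i^*}-1\Big)_+dt.\tag{15}
$$

The constant $C$ depends only on $\epsilon,r^{\rm a},r^{\rm s},r^{\rm q},\theta,\alpha,\rho,B,\gamma$, on $\|u\|_\infty$ and on $\min_is_i(0)$.

*Proof.* The value of $C$ may change from line to line. The first block row of Ass. 2 reads

$$
s_i(0)\sum_jK_{ij}(\theta u_j^{\rm a}+u_j^{\rm s})\le(\delta_a+B)u_i^{\rm a}.
$$

Together with Theorem 1, this gives

$$
\|y(t)\|_\infty\le C\sigma e^{-\alpha t},\qquad \Lambda_i(t)\le C\sigma e^{-\alpha t}.\tag{16}
$$

Hence $s_i(t)\ge1/C$ and $a_i,b_i\le C$ for all $t$. With $z_i=\theta a_i+b_i$, the normalized states satisfy

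$$
\begin{aligned}
\dot a_i&=\sum_j\sqrt{s_i}\,K_{ij}\sqrt{s_j}\,z_j-d_{a,i}a_i+\tfrac12\Lambda_ia_i,\\
\dot b_i&=\epsilon a_i-d_{s,i}b_i+\tfrac12\Lambda_ib_i .
\end{aligned}
$$

Differentiate $V=\sum_iw_iS(a_i,b_i)$. By (16), the terms containing $\frac12\Lambda_i$ contribute at most $C\sigma e^{-\alpha t}$.

For the coupling term, apply Lemma 1 at $(s^*(t),q^*(t))$ with $f_i=\sqrt{s_i}\,S_a(a_i,b_i)$ and $\tilde f_i=\sqrt{s_i}\,z_i$. That term is at most

$$
\sum_iw_i\frac{s_i}{s_i^*}\cdot\frac{S_a^2+z_i^2}{2g(q_i^*)}\le\sum_iw_i\Big[\frac{S_a^2+z_i^2}{2g(q_i^*)}+C\Big(\frac{s_i}{s_i^*}-1\Big)_+\Big].
$$

Lemma 3, applied in each region, now yields

$$
\dot V\le F(q^*)-F(q)+C\sum_iw_i\Big(\frac{s_i}{s_i^*}-1\Big)_++C\sigma e^{-\alpha t}.
$$

Since $V\ge0$ and $V(0)\le C\|y(0)\|_\infty^2/\sigma^2$, integration gives

$$
\int_0^T\big(F(q)-F(q^*)\big)dt\le C\Big(\frac{\|y(0)\|_\infty^2}{\sigma^2}+\sigma+E_T\Big).\tag{17}
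$$

Finally, the isolated proportion under $q^*$ is at least $e^{-r^{\rm q}t}k_i(0)$. Under (9), the time integral of the excess over this value is at most $(B/r^{\rm q})\int_0^\infty(x_i^{\rm a}+x_i^{\rm s})\,dt\le C\sigma$. Adding this to (17) proves (15). ∎

**Remark 2 (Reading the bound).** If the schedule is certified for an upper envelope of $s$, such as $s^*\equiv s(0)$, then $E_T=0$ and the regret is at most $2C$ for all $T$.

In the nominal problem of [1], $E_T$ accrues only in regions where the competitor has infected more people than (9). If the competitor infects at most a fraction $\eta$ of the susceptibles in each region, then $E_T\le\eta T/(1-\eta)$. So even a global optimizer of that non-convex problem can gain more than a constant over (9) only by causing extra infections somewhere.

With $\sigma=\|y(0)\|_\infty$, Theorem 1 also gives $\|y(t)\|_\infty\le Ce^{-\alpha t}\|y(0)\|_\infty$ for the actual closed loop.

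### D. Convergence to the Centralized Allocation

**Theorem 3 (Exact allocation without communication).** Under the hypotheses of Theorem 2, let $K\neq0$ be constant and irreducible, and let $y(0)\ne0$. Put $s^\infty=\lim_{t\to\infty}s(t)$ and

$$
q^\circ=\arg\min\big\{F(q):\ q\in[0,B]^{2n},\ \lambda_{\max}(M(s^\infty,q\mid K))\le-\alpha\big\}.
$$

Then $\int_0^\infty\|q-q^\circ\|_2^2\,dt<\infty$ and $q(t)\to q^\circ$.

Moreover, $\sup_T\big(J_T(q)-J_T(\tilde q)\big)<\infty$ for every control $\tilde q(t)\in[0,B]^{2n}$, certified or not, whose trajectory satisfies $\tilde s(t)\ge s^\infty$ and $\sup_te^{\alpha t}\|\tilde y(t)\|_\infty<\infty$.

*Proof.* The matrix $M$ is irreducible, so infected states are positive for $t>0$, and $0<s^\infty<s(0)$. By Ass. 2 and strict monotonicity of the Perron root, $B\mathbf 1$ satisfies the spectral constraint strictly. The function $\lambda_{\max}$ is convex in the diagonal of a Metzler matrix [15]. Hence $q^\circ$ is unique and has a Lagrange multiplier $\nu\ge0$.

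Let $M^\circ=M(s^\infty,q^\circ\mid K)$ have Perron root $\lambda^\circ$ and left and right Perron vectors $\phi,\psi$, with $\phi^\top\psi=1$. The gradient of the constraint at $q^\circ$ is $-\pi$, where $\pi_j=\phi_j\psi_j$. The optimality conditions give $\nu(\lambda^\circ+\alpha)=0$ and, for all $\tilde q$ in the box,

$$
F(\tilde q)\ge F(q^\circ)+\nu\,\pi^\top(\tilde q-q^\circ)+\tfrac\rho2\sum_iw_i\|\tilde q_i-q_i^\circ\|_2^2 .\tag{18}
$$

We use the elementary half of the Donsker–Varadhan formula [16]. For $y>0$, write $y_j=\psi_je^{\chi_j}$. Then

$$
\sum_j\pi_j\frac{(M^\circ y)_j}{y_j}=\sum_{j,l}\phi_jM^\circ_{jl}\psi_l\,e^{\chi_l-\chi_j}\ge\sum_{j,l}\phi_jM^\circ_{jl}\psi_l\,(1+\chi_l-\chi_j)=\lambda^\circ .
$$

Let $\tilde q$ be as in the statement. If $\nu>0$, then $\lambda^\circ=-\alpha$, and $\tilde s\ge s^\infty$ implies

$$
\frac{d}{dt}\sum_j\pi_j\log(e^{\alpha t}\tilde y_j)\ge-\pi^\top(\tilde q-q^\circ).
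$$

The sum on the left is finite at $t=1$ and bounded above. So for any value of $\nu$, the integral $\nu\int_0^T\pi^\top(\tilde q-q^\circ)\,dt$ is bounded below uniformly in $T$. By (18),

$$
\int_0^TF(\tilde q)\,dt\ge TF(q^\circ)+\frac\rho2\int_0^T\sum_iw_i\|\tilde q_i-q_i^\circ\|_2^2\,dt-O(1).\tag{19}
$$

By (16), $s(t)\to s^\infty$ exponentially, so $E_T$ is bounded for the schedule $(q^\circ,s^\infty)$. Then (17) gives $\int_0^TF(q)\,dt\le TF(q^\circ)+O(1)$. Since $\int_0^\infty k_i\,dt<\infty$, comparison with (19) proves the last claim.

Taking $\tilde q=q$ in (19) proves square integrability. The derivatives $\dot a_i,\dot b_i$ are bounded, so $q$ is Lipschitz in time, and Barbalat's lemma gives $q(t)\to q^\circ$. ∎

## IV. A SHARP THRESHOLD IN THE NUMBER OF STAGES

Consider $L\ge1$ consecutive infection stages, of which only the last transmits:

$$
\begin{aligned}
\dot s_i&=-s_i\Lambda_i,\qquad \Lambda_i=\sum_jK_{ij}(t)x_j^L,\\
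\dot x_i^1&=s_i\Lambda_i-(r_1+q_i^1)x_i^1,\\
\dot x_i^l&=x_i^{l-1}-(r_l+q_i^l)x_i^l,\qquad 2\le l\le L .
\end{aligned}\tag{20}
$$

The progression coefficients have been absorbed into the units of $x^l$ and into $K$. Assume $\delta_l:=r_l-\alpha>0$ and $q_i^l\in[0,B]$. Let $c(q)=\sum_l(q^l)^m/m$ with $m>1$, and let $J_T=\int_0^TF(q)\,dt$. Ass. 2 and condition (2) now refer to the infected matrix of (20).

**Theorem 4 (The threshold is $m=L$).**

(a) Let $m\ge L$. For all $r_l>\alpha$ and $B>0$ there are functions $f_l$, independent of the network, with the following property. Under Ass. 1 and 2, the law

$$
q_i^l=f_l\big(e^{\alpha t}x_i^l/(\sigma\sqrt{s_i})\big)
$$

satisfies (10) for a suitable $\bar a$, and satisfies (15) whenever $\|y(0)\|_\infty\le\sigma\le1$.

(b) Let $m<L$. For all $r_l>\alpha$ and every $\eta>0$, there are a bound $B$ and a periodic $K(t)$ on a single region, satisfying Ass. 1 and 2, such that:

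- some schedule certified for $s^*\equiv1$ has long-run average cost at most $\eta$;
- if $y(0)\ne0$, every control that keeps $s(t)\ge\frac12$ for all $t$ has $\liminf_{T\to\infty}J_T/T\ge1/m$.

A law satisfying (10) keeps $s\ge\frac12$ when $s(0)>\frac12$ and $\sigma,y(0)$ are small. So when $m<L$, no controller satisfies both (10) and (15) on all instances, even with perfect information and a constant factor in front of $J_T(q^*)$.

*Proof of (a).* Put $d_l=\delta_l+q^l$ and $D=\prod_ld_l$. Lemma 1 holds, by the same proof, with $g=1/D$.

*The curve.* For $\mu\ge0$, let $Q^l$ be the smaller of $B$ and the nonnegative root of $(\delta_l+q)q^{m-1}=\mu$. Evaluate $d_l$ and $D$ at $Q$, and put $\ell=\sqrt{\mu D}$, which increases from 0 to $\infty$ with $\mu$. These equations are the optimality conditions of the convex problem (4) on $[0,B]^L$. Wherever $0<Q^l<B$,

$$
\frac{\mathrm d\log d_l}{\mathrm d\log\mu}=\frac1{1+(m-1)d_l/Q^l}\le\frac1{m+(m-1)\delta_l/B}<\frac1m .
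$$

Since $m\ge L$, the function $\hat z=\ell/D=\sqrt{\mu/D}$ is strictly increasing, with elasticity in $\mu$ bounded away from zero. The same is then true of

$$
\hat x_l=\hat z\prod_{j>l}d_j,\qquad \hat v_l=\hat z\prod_{j<l}d_j .
$$

Regard all of these as functions of $\ell$, and define

$$
f_l=Q^l\circ\hat x_l^{-1},\qquad S(x)=\sum_l\int_0^{x_l}\hat v_l\big(\hat x_l^{-1}(p)\big)\,dp .
$$

Each $f_l$ is bounded and has bounded elasticity. So $p\mapsto pf_l(p)$ is Lipschitz, and the closed loop is well posed. Also $f_l=B$ for large arguments, and $0\le S(x)\le C\|x\|_2^2$.

*Dissipation.* Set $\hat x_0=\hat v_{L+1}=\ell$. Then $d_l\hat x_l=\hat x_{l-1}$, $d_l\hat v_l=\hat v_{l+1}$ and $d_l\hat v_l\hat x_l=\mu$. For $0\le l\le L$ let

$$
U_l(\ell)=\int_0^\ell\hat v_{l+1}\,\mathrm d\hat x_l,\qquad W_l(\ell)=\int_0^\ell\hat x_l\,\mathrm d\hat v_{l+1}.
$$

Differentiate $\mu=d_l\hat v_l\hat x_l$, use $\hat v_l\hat x_l=(Q^l)^{m-1}$ where $Q^l<B$, and integrate. This gives

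$$
\mu-(Q^l)^m/m=W_{l-1}+U_l .\tag{21}
$$

Relations (12) and (13) hold as before. Since $\hat v_1=\hat x_L=\hat z$, they give $\frac12\Psi(\hat z)=W_0=U_L$.

For a normalized state $x$, put $\ell_l=\hat x_l^{-1}(x_l)$. The analogue of the function $H$ in Lemma 3 is

$$
H=\tfrac12\Psi(\partial_1S)+\tfrac12\Psi(x_L)+\sum_{l<L}x_l\,\partial_{l+1}S-\sum_ld_lx_l\,\partial_lS+c(q).
$$

By (21) it equals

$$
H=\sum_{l=1}^{L-1}\big[\hat x_l(\ell_l)\,\hat v_{l+1}(\ell_{l+1})-U_l(\ell_l)-W_l(\ell_{l+1})\big].
$$

Each bracket is nonpositive by Young's inequality for the increasing function $\hat v_{l+1}\circ\hat x_l^{-1}$. The proofs of Theorems 1 and 2 now apply, with $\partial_1S$ and $x_L$ in place of $S_a$ and $z$. ∎

*Proof of (b).* Let $\bar r=\max_lr_l$ and $\Gamma=2^L(L-1)!\,e^{\bar r+1}$. For $h\ge2\Gamma$, put $B=h^{1/L}$. Let $K=h$ on the bursts $[j,j+\Gamma/h)$, $j=0,1,\dots$, and $K=0$ elsewhere.

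*A cheap certified schedule.* Apply $B\mathbf 1$ during the bursts and 0 elsewhere. The vector $u_l=\prod_{j>l}(\delta_j+B)$ satisfies $M(1,B\mathbf 1\mid h)u\le-\alpha u$. This gives Ass. 2, and gives (2) during the bursts. Between bursts, $M$ is triangular with eigenvalues $-r_l<-\alpha$. The average cost is $(L\Gamma/m)\,h^{m/L-1}$, which is below $\eta$ for large $h$.

*The true cost.* Take any control that keeps $s\ge\frac12$, and put

$$
\tilde y(t)=\exp\Big(\bar rt+\int_0^t\|q\|_\infty\Big)\,y(t).
$$

Then $\dot{\tilde y}_1\ge\frac12K\tilde y_L$ and $\dot{\tilde y}_l\ge\tilde y_{l-1}$, so every coordinate is nondecreasing. On $[j+\frac12,j+1]$ we therefore have $\tilde y_1\ge\frac\Gamma2\tilde y_L(j)$. Integrating $L-1$ times gives

$$
\tilde y_L(j+1)\ge\frac{\Gamma}{2^L(L-1)!}\,\tilde y_L(j)=e^{\bar r+1}\tilde y_L(j).
$$

Since $\tilde y_L(1)>0$ and $y$ is bounded, it follows that $\int_0^T\|q\|_\infty\,dt\ge T-O(1)$. Jensen's inequality gives $\liminf J_T/T\ge1/m$. ∎

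**Remark 3 (Reciprocity cannot be dropped).** In (1), take two regions and let $K$ alternate at integer times between $h\,e_1e_2^\top$ and $h\,e_2e_1^\top$. Choose $B$ large enough for Ass. 2. Each frozen matrix is triangular after reordering, so $q^*=0$ is certified.

While $s\ge\frac12$, the substitution used in part (b), with $\bar r=\max\{\epsilon+r^{\rm a},r^{\rm s}\}$, shows that the rescaled symptomatic prevalence gains a factor of at least $\epsilon h/4$ each time it passes between the regions. For large $h$, every control that keeps $s\ge\frac12$ therefore has positive average effort.

## V. PARAMETER VERIFICATION

The Massachusetts study in [1] uses $\epsilon=0.32$, $r^{\rm a}=r^{\rm s}=0.2$, $\theta=0.67$, $\alpha=0.023$ and $B=2$. These give

$$
\delta_a=0.497,\quad\delta_s=0.177,\quad\omega_0\approx0.180,\quad\kappa\approx1.458,\quad R\approx2.808 .
$$

The left side of (6) is below $0.028$, and the two terms on the right exceed $0.049$ and $0.071$. Hence Ass. 3 holds with $\gamma=0.04$. Ass. 1 holds by the construction of the mobility matrix.

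For Ass. 2, take $u_i^{\rm s}=1$ and $u_i^{\rm a}=(\delta_s+B)/\epsilon\approx6.8$. This vector works whenever all row sums of $K(t)$ are at most $1/g(B,B)$, which exceeds $3.05$ per day. For a single region, that value corresponds to a basic reproduction number above 13.

With these parameters, therefore, one pair of scalar functions serves every time-varying reciprocal network within that row-sum bound. The constants in Theorems 1 and 2 are then independent of the size and topology of the network. No simulations are reported here.

## VI. CONCLUSIONS

On reciprocal networks, and under Ass. 2 and 3, a region's own prevalence carries enough information to meet a network-wide decay target at the cost of the centralized spectral solution. The comparison holds up to a constant and the depletion term $E_T$, however fast the network changes. For chains with last-stage transmission, this is possible in general exactly when the cost exponent is at least the number of stages.

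**Limitations & future work.** The law is updated continuously from exact local measurements and known disease parameters. Weekly sampling, reporting delays and rate limits are not covered, and the experiments of [1] indicate that forecasts help under rate limits. The ratio $\theta$ must be constant. For time-varying $K$, the comparison is with spectrally constrained schedules rather than with all suppressing controls. We have not been able to remove Ass. 3 for the SIQR model, and we do not know whether some such condition is necessary.
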